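# The Price of Unnecessary Features in Active Covering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In active covering, a learner must query every positive example in a pool of $n$ examples while wasting few queries. With $D$ features, the best known bound on the waste is $\tilde O(n^{1-1/D})$. We ask what the other features cost when the label depends on only $s\ge2$ unknown ones. The answer is governed by how independent the features are. If every $k$ features are jointly uniform and $k<2s$, the minimax excess query cost of a learner that decides for itself when to stop is
$$\Theta\Big(\min\big\{n,\;D^{\,s-\lfloor k/2\rfloor}\,n^{1-1/s}\log^{1/s}n\big\}\Big).$$
At $k=2s$ the dependence on $D$ becomes at most logarithmic, and bounded densities suffice in place of uniformity. Thus unnecessary features need not affect the exponent of $n$, but polynomially many of them can force a linear cost, even when the distribution of the features is known. The upper bound counts rival descriptions of the positive region by Bessel's inequality. The lower bound uses a secret-sharing scheme built from BCH codes.

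**KEYWORDS:** Active Covering, Active Learning, Feature Selection, Bounded Independence.

## 1 INTRODUCTION

Recording one more attribute of a transaction is cheap, while asking an investigator whether the transaction is fraudulent is expensive. Datasets for such tasks therefore tend to have few labels and many more features than the task requires. When every positive example has to be found, the task is called active covering.

Jiang and Rostamizadeh [12] introduced this problem. They showed that repeatedly querying the example closest to the known positives wastes $\tilde O(n^{1-1/D})$ queries in dimension $D$. Bateni, Esfandiari, HosseinGhorban and Montaseri [3] observed that a single unnecessary or mildly relevant feature can break the assumptions behind this bound. They rescaled distances by the density and proved the same bound under assumptions designed to tolerate such a feature. The extra feature is still counted in $D$, however, and both bounds are trivial once $D\ge\log n$.

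This raises a question that seems not to have been studied: *how many queries does an unnecessary feature really cost?* Regression and classification suggest that the price should be logarithmic in $D$, since one only has to select among $\binom Ds$ sets of features.

We show that covering is different. Several sets of features may describe the same positive region and yet disagree on which other examples are *close* to it. A classifier can use any one of these descriptions. A covering learner must search near the boundary of each, because the last positive example may lie next to any of them. The price of the unnecessary features is therefore the number of rival descriptions that can coexist. We determine this number up to a constant factor.

### 1.1 Problem Setting

We receive examples $x^1,\dots,x^n\in[0,1]^D$ with hidden labels in $\{0,1\}$. The labeled examples are drawn i.i.d. from a distribution $\mathcal P$. We write $x_J$ for the restriction of $x$ to $J\subseteq[D]$, and $d$ for the $\ell_\infty$ distance. Let $\mathcal X_+$ be the region where a positive label has nonzero conditional probability.

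**Definition 1 (Excess Query Cost [3, 12]).** *If a learner $\mathsf A$ makes $Q_{\mathsf A}$ queries, its excess query cost is $C_{\mathsf A}=Q_{\mathsf A}-n\mathcal P(\mathcal X_+)$.*

We consider two ways to stop. An *informed* learner is told the number of positive examples and stops when it has found them, as in the main theorems of [3, 12]. A *self-terminating* learner stops on its own. It must find all positive examples with probability at least $1-1/n$ under every distribution in the class considered. A self-terminating learner yields an informed one at an extra expected cost of at most $1$, so our upper bounds apply to both.

Throughout, $s\ge2$, $D\ge 2s$, $c,\gamma\in(0,1]$ and $b\ge1$. The first assumption says that $s$ features suffice. The other features may be correlated with these and with the label, but they add no information about the label.

**Assumption 2.** *There are a set $I\subseteq[D]$ of size $s$ and a nonempty compact set $S\subseteq[0,1]^I$ such that $\Pr(y=1\mid x)=\eta(x_I)$, where $\eta\ge c$ on $S$ and $\eta=0$ elsewhere. We take $\mathcal X_+=\{x:x_I\in S\}$.*

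The next assumption excludes isolated positives and very long boundaries.

**Assumption 3.** *For all $z\in S$ and $r\in(0,1]$, we have $\mathcal P(y=1,\ d(x_I,z)\le r)\ge cr^s$. For all $r>0$, we have $\mathcal P(0<d(x_I,S)\le r)\le br$.*

The lower bound on $\eta$ and Assumption 3 follow from the assumptions of [12], together with the boundary condition that [3] makes explicit. Here they are imposed on $x_I$ alone, and $S$ need not be connected.

Call $i\in I$ *$\gamma$-necessary* if some $z\in S$ can be moved to distance more than $\gamma$ from $S$ by changing only its coordinate $i$ within $[0,1]$. Any feature on which membership in $S$ depends is $\gamma$-necessary for some $\gamma>0$.

**Assumption 4.** *Every feature in $I$ is $\gamma$-necessary.*

The space transformation of [3] aims to make the data more uniform. We measure how uniform the data are as follows.

**Definition 5.** *The features are $k$-uniform if $x_J$ is uniform on $[0,1]^J$ whenever $|J|\le k$.*

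For $k=0$ this is no restriction. Continuous features become $1$-uniform when each is replaced by its quantile, and $k$-wise independent ones become $k$-uniform.

The learner knows $s$, $k$ and the constants in the assumptions, but not $I$ or $S$. Asymptotic notation hides these constants and never hides a dependence on $D$. In lower bounds, $c$ and $\gamma$ are small enough, and $b$ and $n$ are large enough, in terms of $s$ alone.

### 1.2 Our Contributions

Our main result gives the price of unnecessary features. The upper bound is proved in Section 3 and the lower bounds in Section 6.

**Theorem 6.** *Let $0\le k<2s$ and $t=\lfloor k/2\rfloor$. Over the distributions with $k$-uniform features that satisfy Assumptions 2, 3 and 4, and over self-terminating learners,*
$$\inf_{\mathsf A}\sup_{\mathcal P}\mathbb E[C_{\mathsf A}]=\Theta\Big(\min\big\{n,\;D^{s-t}\,n^{1-1/s}\log^{1/s}n\big\}\Big).$$
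*For informed learners the minimax cost is $\Omega(\min\{n,D^{s-t}n^{1-1/s}\})$. Both lower bounds hold even if the distribution of $x$ is known.*

For fixed $D$, the case $k=0$ improves the exponent $1-1/D$ of [3, 12] to $1-1/s$, with no assumption on the distribution of the unnecessary features. For growing $D$, the last sentence of the theorem shows that no density-based transformation can remove the factor $D^{s-t}$.

At $k=2s$ the polynomial price disappears, even under weaker assumptions. This is proved in Section 4.

**Theorem 7.** *Suppose that Assumptions 2 and 3 hold, and that every $2s$ features have a joint density with values in $[\lambda,1/\lambda]$, for a known constant $\lambda\in(0,1]$. Then a self-terminating learner achieves*
$$\mathbb E[C_{\mathsf A}]=O\big(n^{1-1/s}\log^{1/s}(nD)\big).$$

In Section 5 we allow features of $I$ to be only mildly relevant. The number of features that can be tolerated stays the same.

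**Theorem 8.** *Drop Assumption 4 from the class in Theorem 6, and let $D=D(n)$. The minimax cost of self-terminating learners is $o(n)$ if and only if*
$$D=o\big((n/\log n)^{1/(s(s-t))}\big).$$

For example, with $s=3$ and ignoring logarithms, the results read as follows.

| Uniformity $k$ | 0, 1 | 2, 3 | 4, 5 | at least 6 |
|---|---|---|---|---|
| Excess cost (capped at $n$) | $D^3n^{2/3}$ | $D^2n^{2/3}$ | $Dn^{2/3}$ | $n^{2/3}$ |
| Features tolerated | $n^{1/9}$ | $n^{1/6}$ | $n^{1/3}$ | any $e^{o(n)}$ |

### 1.3 Preliminaries

Let $d_J(x,x')=\max_{j\in J}|x_j-x'_j|$, with $d_\emptyset=0$. For $K\subseteq I$, let $S_K$ be the projection of $S$ to the coordinates in $K$. Set
$$L=\lceil(2s+3)\ln(2nD)\rceil,\qquad \delta=(2nD)^{-3}.$$
A union of at most $(2nD)^{2s}$ events, each of probability at most $e^{-L}$, has probability at most $\delta$.

Let $\hat p$ be the frequency of an event of probability $p$ in $m$ independent trials. By Markov's inequality applied to $e^{\pm m\hat p}$, each of the bounds
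$$\hat p\le 2p+L/m,\qquad p\le2\hat p+2L/m\tag{1}$$
fails with probability at most $e^{-L}$.

**Definition 9.** *For a given $m$, let $R_J(\rho)$ be the set of points within $d_J$-distance $\rho$ of a positive example among $x^1,\dots,x^m$.*

**Lemma 10.** *Let $|J|\le s$ and $0<\rho\le1$. Suppose that $\mathcal P(y=1,\ d_J(x,x')\le\rho/2)\ge L/m$ for every $x'\in\mathcal X_+$. Then $\mathcal X_+\subseteq R_J(\rho)$ with probability at least $1-(3/\rho)^se^{-L}$.*

*Proof.* Cut $[0,1]^J$ into at most $(3/\rho)^s$ boxes of side at most $\rho/2$. For each box that meets the projection of $\mathcal X_+$, fix one $x'\in\mathcal X_+$ that projects into it. Except with probability $e^{-L}$, one of the first $m$ examples is positive and within $d_J$-distance $\rho/2$ of $x'$. That example is within distance $\rho$ of the whole box. □

### 1.4 Other Related Work

The closest works are [3, 12]. Neither treats feature selection, and the lower bounds of [12] concern two particular learners. Related objectives appear in active search [10], in auditing, where only negative labels are charged [16], and in the certification of recall [2].

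For other tasks the price of unnecessary features is known to be logarithmic in $D$. See [18] for nonparametric regression and [4] for distribution-free selection of Boolean features.

We use several classical ideas. The regions $R_J$ are the support estimators of Devroye and Wise [9]. Inferring the labels of skipped examples goes back to Cohn, Atlas and Ladner [5], and our pairwise tests resemble Scheffé tournaments [8]. Detecting relevant variables through Fourier coefficients is standard [6, 14]. The orthogonality behind the exponent $\lfloor k/2\rfloor$ is that of Rao's bound [15].

On the lower-bound side, BCH codes are a standard source of $k$-wise independence [1], and linear codes are a standard way to share a secret [13]. The simplest case of our code, disjoint blocks with a common parity, also appears in [17]. Hiding one positive among many candidates is a familiar argument in active learning [7, 11, 16]. Our task is to give all the rival descriptions short boundaries with nearly disjoint neighborhoods, while keeping the features exactly $k$-uniform.

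## 2 FEATURE-ADJUSTED ADAPTIVE LEARNER

The learner reads the pool in blocks of doubling size. In round $m$ it builds the regions $R_J$ from the first $m$ examples and tests them on the next $m$. Let $\hat{\mathcal P}$ be the empirical distribution of this test block, and set
$$r=r_m=2\Big(\frac{L}{c^2\lambda^2m}\Big)^{1/s},$$
where $\lambda=1$ except in Theorem 7. There are two tests.

- A set $J$ of size $s$ is *valid* if $R_J(r)$ contains every positive example of the test block.
- A set $V$ of size at most $s$ is *$\rho$-tight* if $\hat{\mathcal P}\big(R_V(3\rho)\setminus R_J(r)\big)\le9b\rho$ for every valid $J$.

---
**Algorithm 1** Feature-Adjusted Adaptive Learner (FAA)

**Input** The pool and an initial size $m_0$ with $r_{m_0}\le1$.

1. Query the first $\min\{n,2m_0\}$ examples.
2. From these, compute a list $\mathcal L$ of $s$-element feature sets and a region $R_0$. Unless stated otherwise, $R_0=\emptyset$.
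3. **For** $m=m_0,2m_0,4m_0,\dots$, as long as $2m<n$:
   - Treat the unqueried examples among the first $2m$ as negative.
   - Let $U_m$ be the union of $R_0$ and the regions $R_J(r_m)$ for all valid and $r_m$-tight $J\in\mathcal L$.
   - Query each $x^i\in U_m$ with $2m<i\le\min\{4m,n\}$.
---

The learner uses $O(\log n)$ batches of queries. Sections 3, 4 and 5 differ in how they carry out Step 2. We analyze the *ideal run*, in which all regions and tests are computed from the true labels. Lemma 12 transfers the analysis to the actual run.

**Lemma 11.** *Fix a round of the ideal run and a number $\rho_0\in[r,1]$. With probability at least $1-3\delta$, the following hold for both $\rho\in\{r,\rho_0\}$ and all $V$ with $|V|\le s$.*

1. *$\mathcal X_+\subseteq R_I(r)$. In particular, $I$ is valid.*
2. *Every valid $J$ has $\mathcal P(\mathcal X_+\setminus R_J(r))\le L/(cm)$.*
3. *If $\mathcal P(R_V(3\rho)\setminus\mathcal X_+)\le4b\rho$, then $V$ is $\rho$-tight. In particular, $I$ is $r$-tight.*
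4. *If $V$ is $\rho$-tight, then $\mathcal P(R_V(3\rho)\setminus\mathcal X_+)\le20b\rho$.*

*Proof.* We have $c(r/2)^s\ge L/m$ and $(3/r)^s\le2^sn$. By Assumption 3 and Lemma 10, part 1 fails with probability at most $\delta$.

Now condition on the first $m$ examples, which fixes all the regions. If $\mathcal P(\mathcal X_+\setminus R_J(r))>L/(cm)$, then Assumption 2 gives $\mathcal P(y=1,\ x\notin R_J(r))>L/m$. Such a $J$ is valid with probability at most $e^{-L}$. Hence part 2 fails with probability at most $\delta$.

Except with probability $\delta$, both bounds in (1) hold for all the sets $R_V(3\rho)\setminus R_J(r)$, of which there are at most $2(2D)^sD^s$. Assume this and parts 1 and 2. Note that $L/m\le L/(cm)\le(r/2)^s\le\rho/4$.

Under the hypothesis of part 3, every valid $J$ satisfies
$$\hat{\mathcal P}\big(R_V(3\rho)\setminus R_J(r)\big)\le2(4b\rho+\rho/4)+\rho/4\le9b\rho.$$
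That hypothesis holds for $V=I$ by Assumption 3. For part 4, compare $V$ with the valid set $I$:
$$\mathcal P(R_V(3\rho)\setminus\mathcal X_+)\le\mathcal P(R_V(3\rho)\setminus R_I(r))+br\le18b\rho+\rho/2+b\rho\le 20b\rho.\qquad\square$$

There are at most $\log_2n$ rounds. We will use at most two further events, each with failure probability at most $\delta$. All these events hold together with probability at least $1-1/n$.

**Lemma 12.** *Let $e_m$ be fixed numbers. Suppose that with probability at least $1-1/n$, the ideal run has $\mathcal X_+\subseteq U_m$ and $\mathcal P(U_m\setminus\mathcal X_+)\le e_m$ in every round. Then FAA is self-terminating and*
$$\mathbb E[C_{\rm FAA}]\le2m_0+1+\sum_m2m\,e_m.$$

*Proof.* On this event, induction on the rounds shows that no positive example is skipped and that the actual and ideal runs agree.

The expected number of queries inside $\mathcal X_+$ is at most $n\mathcal P(\mathcal X_+)$. Outside $\mathcal X_+$, Step 1 contributes at most $2m_0$, and the failure event contributes at most $1$ in expectation. The ideal region $U_m$ is independent of the block to which it is applied. Hence, given any $U_m$ with $\mathcal P(U_m\setminus\mathcal X_+)\le e_m$, that block has at most $2me_m$ examples in $U_m\setminus\mathcal X_+$ in expectation. □

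Since $s\ge2$ and $m$ doubles in each round,
$$\sum_m m\,r_m=O(n^{1-1/s}L^{1/s}).\tag{2}$$

**Remark 13.** The polynomial price is paid only for the last positives. Let $\log D=o(n)$, run one round with $m\asymp n^{s/(s+1)}L^{1/(s+1)}$, choose any one valid and $r$-tight $J$, and query all of $R_J(r)$. By Lemma 11, in expectation this wastes $O(n^{s/(s+1)}L^{1/(s+1)})$ queries and misses $O(n^{1/(s+1)}L^{s/(s+1)})$ positives. No uniformity is needed.

## 3 FEATURE SCREENING

We now construct a list of size $O(D^{s-t})$ that contains $I$. Set $q=\lceil2/\gamma\rceil$ and $\tau=c(3q)^{-s}/6$. Partition $[0,1]$ into $q$ equal intervals, and let $\xi_j\in\mathbb Z_q$ be the index of the interval containing $x_j$. For $\omega\in\mathbb Z_q^D$, define
$$\chi_\omega(x)=e^{2\pi\mathrm i\langle\omega,\xi\rangle/q},\qquad\hat y(\omega)=\mathbb E[y\,\chi_\omega(x)].$$

At most $(qD)^s$ vectors $\omega$ have support of size at most $s$. For each of them, estimate $\hat y(\omega)$ by the average over the first $m_0$ examples, where $m_0\ge8\tau^{-2}(L+s\ln q)$. By Hoeffding's inequality for the real and imaginary parts, all estimates are accurate to within $\tau$, except with probability $4D^se^{-L}\le\delta$.

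Call a set of features *heavy* if it is the support of some $\omega$ whose estimate has modulus at least $2\tau$. Let $\mathcal L$ consist of the $s$-element sets whose heavy subsets together contain at least $t$ features.

**Lemma 14.** *Suppose that Assumptions 2 and 3 hold, the features are $2t$-uniform, and all estimates are accurate to within $\tau$.*

1. *$|\mathcal L|=O(D^{s-t})$.*
2. *If at least $t$ features of $I$ are $\gamma$-necessary, then $I\in\mathcal L$.*

*Proof.* Both claims are immediate for $t=0$, so let $t\ge1$.

By $2t$-uniformity, the characters with support of size at most $t$ are orthonormal. For any fixed $\omega'$, Bessel's inequality applied to $y\chi_{\omega'}$ gives
$$\sum_{|\operatorname{supp}\omega''|\le t}|\hat y(\omega'+\omega'')|^2\le1.\tag{3}$$

Each heavy set supports some $\omega$ with $|\hat y(\omega)|\ge\tau$. If its size is $u\ge t$, split $\omega$ as $\omega'+\omega''$ with supports of sizes $u-t$ and $t$. By (3), there are at most $(qD)^{u-t}\tau^{-2}$ heavy sets of size $u$. Each lies in at most $D^{s-u}$ sets of size $s$. So $O(D^{s-t})$ members of $\mathcal L$ have a heavy subset of size at least $t$.

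Let $H$ be the union of the heavy sets of size less than $t$. Taking $\omega'=0$ in (3) gives $|H|\le t\tau^{-2}$. Every remaining member of $\mathcal L$ contains $t$ features of $H$, so there are at most $|H|^tD^{s-t}$ of them. This proves part 1.

For part 2, let $i\in I$ be $\gamma$-necessary, as witnessed by moving $z\in S$ to $z'$. For a grid cell $a\in\mathbb Z_q^I$, put $F(a)=\mathcal P(y=1,\ \xi_I=a)$. The ball of radius $1/q$ around $z$ meets at most $3^s$ cells. By Assumption 3, one of them has $F(a)\ge c(3q)^{-s}=6\tau$.

Obtain $a'$ from $a$ by replacing $a_i$ with the index of $z'_i$. All points of the cell $a'$ are within $2/q\le\gamma$ of $z'$, so $F(a')=0$. In the Fourier inversion formula for $F(a)-F(a')$, the terms with $\omega_i=0$ cancel. Therefore
$$6\tau\le F(a)-F(a')\le2\max\{|\hat y(\omega)|:\ i\in\operatorname{supp}\omega\subseteq I\}.$$
The maximizing $\omega$ has an estimate of modulus at least $2\tau$, so $i$ belongs to a heavy subset of $I$. □

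*Proof of the upper bound in Theorem 6.* The cost never exceeds $n$, so we may assume $D\le n$. Then $L=O(\log n)$. Run FAA with this list and $m_0=O(L)$. By Lemmas 11 and 14, in every round $U_m\supseteq R_I(r_m)\supseteq\mathcal X_+$ and
$$\mathcal P(U_m\setminus\mathcal X_+)\le20b\,r_m|\mathcal L|=O(D^{s-t}r_m).$$
Lemma 12 and (2) give the bound. □

## 4 FEATURES WITH BOUNDED DENSITIES

Without screening, many feature sets may pass both tests. We show that under the hypothesis of Theorem 7, their regions all fit inside $2^s$ regions of small excess.

*Proof of Theorem 7.* We may assume $L\le n$. Run FAA with $\mathcal L$ equal to all $s$-element sets and with $m_0=O(L)$. Fix a round in which Lemma 11 holds, so that $\mathcal X_+\subseteq U_m$. For $K\subseteq I$, put
$$Z_K=\{x:d(x_K,S_K)\le r\}.$$
Let $J$ be valid and $r$-tight, and let $K=I\cap J$. Every positive example projects into $S_K$, so $R_J(r)\subseteq Z_K$. We claim that
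$$\mathcal P(Z_K\setminus\mathcal X_+)\le40b\lambda^{-2}r.\tag{4}$$

All the sets involved depend only on the at most $2s$ coordinates in $I\cup J$. Their probabilities and volumes therefore agree within a factor of $1/\lambda$. For $u\in[0,1]^K$, let $\psi(u)$ and $\psi^+(u)$ be the volumes of the sections of $R_J(r)$ and $R_J(3r)$ at $x_K=u$, taken in the coordinates $J\setminus I$. If $J=I$, these are indicators. By the triangle inequality,
$$\psi^+(u)\ge\psi(u')\quad\text{whenever } d(u,u')\le2r.\tag{5}$$

By Lemma 11(2),
$$\int_S\big(1-\psi(z_K)\big)\,dz=\operatorname{Vol}(\mathcal X_+\setminus R_J(r))\le\frac{L}{\lambda cm}\le\frac{\lambda cr^s}{4}.$$
For any $z\in S$, the part of $S$ within distance $r$ of $z$ has volume at least $\lambda cr^s$ by Assumption 3. It therefore contains a point $z'$ with $\psi(z'_K)\ge1/2$. By (5), $\psi^+(u)\ge1/2$ whenever $d(u,S_K)\le r$. Hence
$$\operatorname{Vol}(R_J(3r)\setminus\mathcal X_+)=\int_{[0,1]^I\setminus S}\psi^+(z_K)\,dz\ge\tfrac12\operatorname{Vol}(Z_K\setminus\mathcal X_+).$$
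Together with Lemma 11(4), this proves (4).

There are only $2^s$ choices of $K$, so $\mathcal P(U_m\setminus\mathcal X_+)=O(r_m)$. Lemma 12 and (2) complete the proof. □

## 5 MILDLY RELEVANT FEATURES

If fewer than $t$ features are clearly necessary, screening may lose $I$. In that case the positive region is close to a cylinder over fewer than $t$ features, and one coarse region $R_0$ covers it.

*Proof of Theorem 8.* The condition on $D$ is necessary by Theorem 6, because the class has only grown.

For sufficiency, fix $\rho\in(0,1]$ and put $\gamma=c(\rho/2)^{2s}/(2bs)$. Build $\mathcal L$ as in Section 3 with this $\gamma$. Choose $m_0=O_\rho(L)$ so that also $L/m_0\le\frac{c^2}{2}(\rho/2)^{2s}$. In particular, $r_{m_0}\le\rho$.

In the first round, look for a $\rho$-tight set $V$ with $|V|\le t$. If there is one, choose one and set $R_0=R_V(\rho)$. Otherwise set $R_0=\emptyset$. Lemmas 11(4) and 14(1) give, in every round,
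$$\mathcal P(U_m\setminus\mathcal X_+)\le20b\rho+O_\rho(D^{s-t}r_m).$$

It remains to show that $\mathcal X_+\subseteq U_m$. Let $K$ be the set of $\gamma$-necessary features in $I$. If $|K|\ge t$, then $I\in\mathcal L$ and we are done. Suppose that $|K|<t$, and let $Z=\{x:x_K\in S_K\}$.

Changing a coordinate in $I\setminus K$ increases the distance to $S$ by at most $\gamma$. To see this, make the same change to a nearest point of $S$. Changing these coordinates one at a time shows that $d(x_I,S)\le s\gamma$ on $Z$. Consequently,
$$\mathcal P(Z\setminus\mathcal X_+)\le bs\gamma=\tfrac c2(\rho/2)^{2s}.\tag{6}$$
Moreover, $d(x_I,S)\le3\rho+s\gamma\le4\rho$ on $R_K(3\rho)$. By Assumption 3 and Lemma 11(3), $K$ is $\rho$-tight. So the learner does choose some $V$.

We show that every choice is safe. Fix $V$ with $|V|\le t$ and a point $x'\in\mathcal X_+$. The event $\{x\in Z,\ d_K(x,x')\le\rho/2\}$ depends only on $x_K$, and it has probability at least $c(\rho/2)^s$ by Assumption 3. Since $|V\cup K|\le2t$, the vector $x_{V\setminus K}$ is uniform and independent of $x_K$. Hence
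$$\mathcal P(x\in Z,\ d_V(x,x')\le\rho/2)\ge c(\rho/2)^{2s}.$$
Subtracting (6) and using $\eta\ge c$ on $S$ gives
$$\mathcal P(y=1,\ d_V(x,x')\le\rho/2)\ge\tfrac{c^2}2(\rho/2)^{2s}\ge L/m_0.$$
By Lemma 10 and a union bound over at most $(2D)^s$ sets, $\mathcal X_+\subseteq R_V(\rho)$ for all these $V$, except with probability $\delta$. Thus $\mathcal X_+\subseteq R_0$.

Lemma 12 now bounds the cost by $40b\rho n+O_\rho(D^{s-t}n^{1-1/s}L^{1/s})$. Under the condition on $D$, the second term is $o(n)$. Since $\rho$ was arbitrary, the minimax cost is $o(n)$. □

## 6 LOWER BOUND

We share the label among the features so that $\Omega(D^{s-t})$ different sets can each recover it. A set usually reads the label from coarse digits of its features. When all $s$ of its features are near $1/2$, it reads the label from a very fine digit instead. In the metric of that set, the example is then close to the positive region. This event is rare enough to keep each boundary short, and it seldom occurs for two sets at once.

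### 6.1 The Positive Region

Let $\mu=1$ for informed learners and $\mu=\frac12\ln n$ for self-terminating learners. We choose three parameters.

- Let $w=(\mu/n)^{1/s}$.
- Let $\epsilon=2^\ell w$, where $\ell$ is the largest integer for which $\epsilon^s\le w$.
- Let $\Delta$ be the largest power of two with $\Delta\le D$ and $\Delta^{s-t}w\le(4s)^{-s}$.

For large $n$ we have $\ell\ge2^s$ and $\Delta\ge s$. Since $2^{-s}w<\epsilon^s\le w$,
$$\epsilon\le\frac{1}{4s}\Delta^{-(s-t)/s},\qquad\Delta^{s-t}\epsilon^s=\Omega(\min\{1,D^{s-t}w\}).\tag{7}$$

Split $[0,1]$ into a left interval, a middle interval $M$ of length $\epsilon$ centered at $1/2$, and a right interval. Give the nonempty proper subsets $A\subset[s]$ distinct numbers $\nu(A)\in\{1,\dots,2^s-2\}$, and put $\nu([s])=\ell$.

For $A\ne\emptyset$, let $\beta_A(u)$ be the $\nu(A)$-th binary digit of the relative position of $u$ within its interval. Let $\beta_\emptyset$ be $0$ on the left interval and $1$ on the right interval. For $z\in[0,1]^s$, define
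$$A(z)=\{i:z_i\in M\},\qquad g(z)=\bigoplus_{i=1}^s\beta_{A(z)}(z_i).$$

The three intervals divide the cube into $3^s$ *blocks*. On each block, $g$ is a checkerboard of congruent boxes, which we call *tiles*. A tile is *black* if $g=1$ on it and *white* otherwise. Each of the $2^s$ corner blocks is a single tile. The tiles of the central block $M^s$ are cubes of side $w$. Let $S_0$ be the union of the closed black tiles.

**Lemma 15.** *Let $S$ be $S_0$, or the union of $S_0$ and one closed white central tile. Let $x_I$ be uniform, and let $\Pr(y=1\mid x)=\eta(x_I)$, where $\eta\ge1/2$ on $S$ and $\eta=0$ elsewhere. Then Assumptions 2, 3 and 4 hold with constants that depend only on $s$.*

The proof is in Appendix A.

### 6.2 The Features

Identify $\Delta$ of the features with the elements of the field $\mathbb F_\Delta$. Choose disjoint groups $G_1,\dots,G_s\subseteq\mathbb F_\Delta$, each of size $\lfloor\Delta/s\rfloor$. To $j\in G_i$ assign the BCH parity-check vector
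$$h_j=(e_i;\ j,j^3,\dots,j^{2t-1})\in\mathbb F_2^s\times\mathbb F_\Delta^t,$$
where $e_i$ is the $i$-th unit vector.

Any $2t+1$ of these vectors are linearly independent over $\mathbb F_2$. Indeed, suppose that a nonempty set $W$ of at most $2t+1$ features has sum zero. The first coordinates show that $|W|$ is even. This fact, the remaining coordinates, and repeated squaring give $\sum_{j\in W}j^p=0$ for all $0\le p\le2t$. That contradicts the invertibility of the Vandermonde matrix on $W$.

A *transversal* consists of one feature from each group, listed in the order of the groups. Its vectors are also linearly independent. The sums of transversals take at most $\Delta^t$ values, all nonzero. Let $v$ be a most frequent value, and let $\mathcal J$ be the family of transversals with sum $v$. Then
$$|\mathcal J|\ge(2s)^{-s}\Delta^{s-t}.\tag{8}$$
Two distinct members of $\mathcal J$ differ in more than $t$ groups, since their symmetric difference has sum zero.

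Each example $x$ is generated afresh as follows.

1. Draw a fair bit $\sigma$. Independently, draw a bit $\alpha_j$ with mean $\epsilon$ for each grouped feature.
2. For each $A\subseteq[s]$ independently, draw an $\mathbb F_2$-linear functional $\varphi_A$ uniformly subject to $\varphi_A(v)=\sigma$.
3. Say that $j\in G_i$ *carries* $A$ if $\alpha_j=\mathbf 1[i\in A]$. Independently for each grouped feature $j$, draw $x_j$ uniformly subject to
$$\mathbf 1[x_j\in M]=\alpha_j,\qquad\beta_A(x_j)=\varphi_A(h_j)\ \text{ for every $A$ that $j$ carries}.$$
4. Draw all other features independently and uniformly.

A feature in $M$ never carries $\emptyset$. Under the uniform distribution on $M$, or on its complement, the digits used in Step 3 are independent fair bits. So that step is well defined.

**Lemma 16.** *The features are $(2t+1)$-uniform, and hence $k$-uniform. Moreover, each $J\in\mathcal J$ has the following properties.*

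1. *The vector $x_J$ is uniform and independent of $(\alpha_j)_{j\notin J}$.*
2. *$g(x_J)=\sigma$.*
3. *Given any value of $x_J$ in $M^s$, the probability that another $J'\in\mathcal J$ has $x_{J'}\in M^s$ is at most $1/2$.*

*Proof.* Let $K$ be a set of grouped features with linearly independent vectors, and condition on all the bits $\alpha_j$. We show that the bits prescribed for $K$ in Step 3 are independent and fair. It suffices to show that every nonempty sum of them is fair.

Such a sum has the form $\bigoplus_A\varphi_A(v_A)$. Here $v_A=\sum_{j\in W_A}h_j$, where $W_A\subseteq K$ consists of features that carry $A$, and some $W_A$ is nonempty. If some $v_A\notin\{0,v\}$, then $\varphi_A(v_A)$ is fair given $\sigma$ and the other functionals, so the sum is fair.

Otherwise, linear independence forces all the nonempty sets $W_A$ to be the same set $W$, whose sum is $v$. The first $s$ coordinates of $v$ equal $1$, so $W$ meets every group. A feature in $G_i$ that carries $A$ determines whether $i\in A$. Hence exactly one $W_A$ is nonempty, and the sum is the fair bit $\sigma$.

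Thus, given all the $\alpha_j$, the coordinates in $K$ are independent, and each is uniform on $M$ or on its complement as $\alpha_j$ dictates. Since $\Pr(\alpha_j=1)$ is the length of $M$, this proves $(2t+1)$-uniformity and part 1.

For part 2, every feature of $J$ carries $A=A(x_J)$. So $g(x_J)=\bigoplus_{j\in J}\varphi_A(h_j)=\varphi_A(v)=\sigma$.

For part 3, count the members of $\mathcal J$ that differ from $J$ in exactly $u$ specified groups. There are none for $1\le u\le t$. For $u>t$ there are at most $\Delta^{u-t}$, since the choices in $u-t$ of these groups determine the rest. By part 1 and (7), the probability in question is at most
$$\sum_{u=t+1}^s\binom su\Delta^{u-t}\epsilon^u\le\sum_{u=1}^s\binom su(4s)^{-u}\Delta^{-t(1-u/s)}\le e^{1/4}-1<\frac12.\qquad\square$$

### 6.3 Hiding the Last Positive Example

*Proof of the lower bounds in Theorem 6.* Consider the pairs $\theta=(J,T)$, where $J\in\mathcal J$ and $T$ is a white central tile. Their number is $N=|\mathcal J|\epsilon^s/(2w^s)$. By (7) and (8),
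$$N\mu=\tfrac12n|\mathcal J|\epsilon^s=\Omega\big(\min\{n,\ D^{s-t}n^{1-1/s}\mu^{1/s}\}\big).\tag{9}$$

The event $E_\theta=\{x_J\in T\}$ has probability $w^s=\mu/n$, and $\sigma=0$ on it. Let $E_\theta^*$ be the part of $E_\theta$ on which no other $J'\in\mathcal J$ has $x_{J'}\in M^s$. The events $E^*_\theta$ are disjoint up to null sets. By Lemma 16, each has probability at least $\mu/(2n)$.

Let $\mathcal P_0$ give each example the label $\sigma$. The distributions $\mathcal P_\theta$ below change this rule only on $E_\theta$. By Lemmas 15 and 16, all of them belong to the class, with $I=J$. They also share the same distribution of $x$.

*Informed learners.* Here $\mu=1$, and $\mathcal P_\theta$ labels all of $E_\theta$ positive. Labels are deterministic, so the expected excess cost is the expected number of negative queries.

Call $\theta$ *isolated* if exactly one example lies in $E_\theta$ and that example lies in $E_\theta^*$. This has probability at least $\frac12(1-1/n)^{n-1}\ge1/(2e)$. Let $N'$ be the number of isolated pairs. Their examples are distinct.

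Fix the pool and the learner's random seed. Answer every query with $\sigma$, but announce one more positive than there are examples with $\sigma=1$. This defines an order of queries, which we extend arbitrarily to the whole pool if necessary. For each isolated $\theta$, the run under $\mathcal P_\theta$ follows this order until it reaches the example in $E_\theta$. If that example is the $i$-th isolated example in the order, the run makes at least $i-1$ negative queries. By Jensen's inequality and $\mathbb E[N']\ge N/(2e)$,
$$\frac1N\sum_\theta\mathbb E_{\mathcal P_\theta}[C_{\mathsf A}]\ge\frac{\mathbb E[N'(N'-1)]}{2N}=\Omega(N).$$
Together with (9), this proves the claim.

*Self-terminating learners.* Here $\mu=\frac12\ln n$, and $\mathcal P_\theta$ labels each example in $E_\theta$ by a fair coin. Run the learner with the labels $\sigma$. Let $n_\theta$ be the number of examples in $E_\theta$, and let $u_\theta$ be the number of these that the run leaves unqueried.

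Fix the pool and the seed. Under $\mathcal P_\theta$, each of the $u_\theta$ examples is the only positive in $E_\theta$ with probability $2^{-n_\theta}$. On each of these disjoint events, the learner receives the same answers as before and misses a positive. Hence $\mathbb E[2^{-n_\theta}u_\theta]\le1/n$.

Since $n_\theta$ is binomial with mean $\mu$, we have $\mathbb E[2^{n_\theta}n_\theta]=2\mu(1+\mu/n)^{n-1}\le2\mu e^\mu$. By the Cauchy–Schwarz inequality,
$$\mathbb E[u_\theta]^2\le\mathbb E[2^{-n_\theta}u_\theta]\;\mathbb E[2^{n_\theta}n_\theta]\le\frac{\ln n}{\sqrt n}\le1.$$
So under $\mathcal P_0$, the learner makes at least $\mu/2-1$ queries in each $E_\theta^*$ in expectation, and all of these lie outside $\mathcal X_+$. It also makes at least $n\mathcal P_0(\mathcal X_+)-1$ expected queries inside $\mathcal X_+$, where every example is positive. Therefore
$$\mathbb E_{\mathcal P_0}[C_{\mathsf A}]\ge N(\mu/2-1)-1=\Omega(N\mu),$$
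and (9) completes the proof. □

**Remark 17.** Take one feature per group, with $h_j=e_i$ for $j\in G_i$, so that $|\mathcal J|=1$. Then all $D$ features are independent and uniform, and the same proof gives $\Omega(n^{1-1/s}\log^{1/s}n)$ for self-terminating learners. Hence Theorem 7 is tight whenever $D\le n^{O(1)}$.

## 7 CONCLUSION

Unnecessary features need not change the exponent of $n$ in active covering. In the worst case they multiply the excess cost by $D^s$. Every two further orders of independence remove one factor of $D$, and at order $2s$ the price is at most logarithmic.

Three questions remain open. For informed learners, our bounds differ by a factor of $\log^{1/s}n$. Without Assumption 4 and for $2\le k<2s$, we locate the threshold for sublinear cost but do not determine the rate below it. Finally, we do not know the price in that range of $k$ when uniformity is relaxed to upper and lower bounds on the $k$-dimensional densities.

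## A PROOF OF LEMMA 15

*Proof.* Assumption 2 holds for any $c\le1/2$. By (7), $\epsilon\le1/8$. Outside the central block there are $O_s(1)$ tiles, and all their sides are at least $2^{-2^s}\epsilon$.

*No isolated positives.* Let $z\in S$ and $0<r\le1$. We show that the ball of radius $r$ around $z$ meets $S$ in volume $\Omega_s(r^s)$. If a box inside $S$ has all sides at least $a$ and lies within distance $r/2$ of $z$, then this volume is at least $\min\{a,r/2\}^s$. There are four cases.

- Suppose that $r\ge2\epsilon$. Either $z$ lies in a black corner block, or it has a coordinate in the closure of $M$. In the latter case, moving such coordinates by at most $\epsilon$ reaches corner blocks of both colors. Corner blocks have sides at least $1/4$, so the volume is at least $(r/4)^s$.
- Suppose that $r<2\epsilon$ and $z$ lies in a noncentral black tile. That tile has sides $\Omega_s(r)$, which suffices.
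- Suppose that $r\le8w$ and $z$ lies in a central tile contained in $S$. That tile gives volume at least $(r/8)^s$.
- Suppose that $8w<r<2\epsilon$ and $z$ lies in the closed central block. The ball meets this block in a box with sides at least $r/2>4w$. This box contains a box of whole tiles with sides at least $r/4$ and at least two tiles along each axis. At least a third of those tiles are black.

Since $\eta\ge1/2$ on $S$, the first part of Assumption 3 follows.

*Short boundary.* A point outside $S$ and within distance $r$ of $S$ is within distance $r$ of the boundary of its own tile. Each noncentral tile contains volume at most $2sr$ of such points. In the central block, they form a fraction at most $2sr/w$ of the total volume $\epsilon^s\le w$. Their total volume is therefore $O_s(r)$.

*Necessity.* Start at the center of a black corner block and reflect any one coordinate about $1/2$. The result is the center of a white corner block, whose distance from $S$ is at least $(1-\epsilon)/4>1/8$. So every feature is $\frac18$-necessary. □
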